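# Hierarchical Beta Processes and the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of the $2^M$ combinations of its $M$ observed features a beta process actually produces. The base measure is continuous with finite mass $\gamma$, the concentration is a constant $c_0$, and both stay fixed as the sample grows; we write $\theta=c_0\gamma$. For $n$ customers of the Indian buffet process, the number $K$ of distinct feature sets obeys a Hardy–Ramanujan law: $\log K\sim\pi\sqrt{\theta\log n/3}$ almost surely, with Gaussian fluctuations. The mean of $K$ has the larger exponent $2\sqrt{\theta\log n}$. A hierarchy reverses this picture. If all documents belong to one topic, the probability that *every* combination occurs has an explicit positive limit, which equals one if at least two topic levels separate the documents from the root. We also find the first-order asymptotics of $\log K$, in probability, for finite hierarchies of any shape and depth whose concentration parameters stay in a compact subset of $(0,\infty)$.

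## 1 Introduction

One of the first things we ask of a clustering prior is how many clusters it creates. For $n$ draws from a Dirichlet process the answer is a multiple of $\log n$. *Factorial models* describe each data point by a set of binary features, so that two points share a cluster when their feature sets coincide. The standard nonparametric prior for such models is the *Indian buffet process* of Griffiths and Ghahramani [8]. Thibaux and Jordan [16] identified its mixing measure as the *beta process* of Hjort [10], and stacked beta processes into hierarchies in order to share features among groups of documents.

Among their reasons for taking the factorial approach is that $M$ features can represent $2^M$ clusters. We ask how much of this capacity the prior uses. In the binary matrix of a sample, $M$ counts the nonzero columns, and the number of clusters $K$ counts the distinct rows. The columns are well understood. Their number is Poisson [16], there are power laws and central limit theorems for extensions of the buffet [2, 4], and there are exact marginal and posterior descriptions for hierarchies [11]. To our knowledge the distinct rows have not been counted. Unlike $M$, their number is not a sum over features, so its law does not follow directly from independence of increments.

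We fix a continuous base measure of finite mass $\gamma$ and a constant root concentration $c_0$, and let $\theta=c_0\gamma$. Our results are the following.

1. The Indian buffet process uses very little of its capacity. It can represent $n^{\theta\log 2+o(1)}$ clusters, but in Sec. 4 we show that it produces only $\exp\{(\pi+o(1))\sqrt{\theta\log n/3}\}$. We also prove a central limit theorem for $\log K$ and an asymptotic formula for $EK$.

2. A single topic of a *hierarchical* beta process uses a positive fraction of its capacity. In Sec. 5.2 we find the limit law of $K/2^M$. For $\theta=1$, all $2^M$ clusters occur with probability tending to $0.561\ldots$. With a second topic level this probability tends to one, for every $\theta$.

3. In Sec. 5.3 we give one formula for the leading order of $\log K$ on arbitrary finite trees, assuming that the topic concentrations are bounded away from zero and infinity. Sec. 6 uses it to say exactly when $\log_2K\sim M$.

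## 2 The model

**Definition.** A *hierarchy* is a finite rooted tree. Its leaves are *documents*, and its other non-root vertices are *topics*. The root carries $B=\sum_ib_i\delta_{\omega_i}\sim\mathrm{BP}(c_0,B_0)$, where $B_0$ is continuous with mass $\gamma$. The weights $b_i$ form a Poisson process on $(0,1)$ with intensity

$$\rho(db)=\theta\,b^{-1}(1-b)^{c_0-1}\,db. \tag{1}$$

Suppose that the parent of a vertex $v$ gives weight $p_i$ to feature $i$. If $v$ is a topic, with concentration $c_v>0$, it gives that feature a weight

$$a_i\sim\mathrm{Beta}(c_vp_i,\;c_v(1-p_i)).$$

If $v$ is a document, it contains the feature with probability $p_i$. These draws are conditionally independent across features and across siblings. This is the model of [16, Sec. 6]. When there are no topics, the documents are the customers of the two-parameter Indian buffet process.

We identify a document with its set of features, which is finite. Throughout, $S$ denotes a finite set of features. Every step down the tree preserves means. Hence, given the weights $p_i$ at the parent of $v$, any one document in the subtree of $v$ contains $S$ with probability $\prod_{i\in S}p_i$.

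**Clusters.** Let $M$ be the number of features that occur in some document, and let $K\le2^M$ be the number of distinct documents. We write $\psi$ for the digamma function, so that $-\psi(1)$ is Euler's constant, and we set

$$\alpha=\frac{\theta\pi^2}{12},\qquad\text{so that}\qquad 2\sqrt{\alpha L}=\pi\sqrt{\theta L/3}.$$

## 3 Subset sums

Our arguments compare clusters with subsets of bounded sum. Let $x_i\ge0$ satisfy $\sum_ie^{-\beta x_i}<\infty$ for all $\beta>0$. Write $x(S)=\sum_{i\in S}x_i$, and define

$$N(L)=\#\{S:x(S)\le L\},\qquad \Phi(\beta)=\sum_i\log(1+e^{-\beta x_i})=\log\sum_Se^{-\beta x(S)}.$$

Since $\min(1,u)\le u^\beta$ for $\beta\in(0,1]$, for such $\beta$ and any $z>0$ we have

$$\sum_S\min\big(1,ze^{-x(S)}\big)\le z^\beta e^{\Phi(\beta)}. \tag{2}$$

For a bound in the other direction, let $P_\beta$ be the law of the random set that includes each $i$ independently with probability $1/(1+e^{\beta x_i})$. This device is familiar from integer partitions [6]. Since $P_\beta(S)=e^{-\beta x(S)-\Phi(\beta)}$, for $u<L$ we have

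$$\log N(L)\ge\beta u+\Phi(\beta)+\log P_\beta\big(u<x(S)\le L\big). \tag{3}$$

Under $P_\beta$, the sum $x(S)$ has mean $m(\beta)=-\Phi'(\beta)$ and variance $\Phi''(\beta)$.

We will use the integrals

$$\int_0^\infty\log(1+e^{-u})\,du=\int_0^\infty\frac{u\,du}{1+e^u}=\frac{\pi^2}{12},\qquad\int_0^\infty\log^2(1+e^{-u})\,du=\frac{\zeta(3)}4 .$$

## 4 The Indian buffet process

Let $K_n$ be the number of clusters among the first $n$ customers, and put $L=\log n$. The number of features is asymptotic to $\theta L$ [16].

**Theorem 1.** *Fix $c_0,\gamma>0$. As $n\to\infty$:*

*(a) $\log K_n\sim\pi\sqrt{\theta L/3}$ almost surely.*

*(b) In distribution,*
$$\frac{\log K_n-\pi\sqrt{\theta L/3}}{(\theta L)^{1/4}}\longrightarrow\mathcal N\Big(0,\frac{\sqrt3\,\zeta(3)}{2\pi}\Big).$$

*(c) The mean satisfies*
$$EK_n\sim e^{\theta(\psi(1)-\psi(c_0))}\,\frac{\exp(2\sqrt{\theta L})}{2\sqrt\pi\,(\theta L)^{1/4}}.$$

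Thus $K_n$ grows faster than any power of $\log n$ and more slowly than any power of $n$. Since $\pi/\sqrt3<2$, the mean is carried by atypical samples. We prove the three parts in turn.

### 4.1 The typical count

Given $B$, the customers are independent, and each equals $S$ with probability

$$q_S=\prod_{i\in S}b_i\prod_{i\notin S}(1-b_i)=q_*\,e^{-x(S\triangle S_*)},\qquad x_i=\Big|\log\frac{b_i}{1-b_i}\Big|.$$

Here $S_*=\{i:b_i>1/2\}$ is finite and $q_*=\prod_i\max(b_i,1-b_i)\in(0,1)$. By Eq. (1), the $x_i$ form a Poisson process on $(0,\infty)$ with density

$$\theta\big[(1+e^{-x})^{-c_0}+(1+e^{x})^{-c_0}\big]=\theta+O(e^{-\min(1,c_0)x}). \tag{4}$$

Their counting function $U(t)$ is therefore almost surely asymptotic to $\theta t$. Fix such a $B$. Constants in this subsection may depend on it.

If $f$ and $f'$ are continuous and decay exponentially, dominated convergence gives, as $\beta\to0$,

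$$\beta\sum_if(\beta x_i)=-\int_0^\infty f'(u)\,\beta U(u/\beta)\,du\longrightarrow\theta\int_0^\infty f(u)\,du.$$

In particular,

$$\Phi(\beta)\sim\frac\alpha\beta,\qquad m(\beta)\sim\frac{\alpha}{\beta^2},\qquad\Phi''(\beta)\sim\frac{2\alpha}{\beta^3},\qquad\sum_ix_i^3e^{-\beta x_i}=O(\beta^{-4}). \tag{5}$$

Let $F(L)=\min_{\beta>0}\{\beta L+\Phi(\beta)\}$. The minimizer $\hat\beta$ solves $m(\hat\beta)=L$. Hence $\hat\beta\sim\sqrt{\alpha/L}$ and $F(L)\sim2\sqrt{\alpha L}$. Also $0<F'(L)=\hat\beta\le1$ for large $L$. Part (a) follows once we show that almost surely

$$\log K_n=F(L)+O(\log L). \tag{6}$$

**Upper bound.** By Eq. (2), for large $n$,
$$E(K_n\mid B)\le\sum_S\min(1,nq_S)\le e^{F(L)}.$$
Markov's inequality and the Borel–Cantelli lemma give $K_{2^k}\le k^2e^{F(k\log 2)}$ for all large $k$. Monotonicity of $K_n$ and the bound $F'\le1$ extend this to $\log K_n\le F(L)+O(\log L)$.

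**Lower bound.** At most $n$ sets have $q_S\ge3L/n$, and each is missed with probability at most $n^{-3}$. Almost surely, for all large $n$, none is missed. Hence
$$K_n\ge N\big(L-\log(3L/q_*)\big).$$
Since $F'\le1$, it remains to show that $\log N(L)\ge F(L)-O(\log L)$.

Under $P_\beta$, the third absolute central moments of the summands of $x(S)$ add up to $O(\beta^{-4})$ by Eq. (5). The Berry–Esseen theorem therefore approximates the distribution function of $x(S)$ by a Gaussian one with error $O(\beta^{-4}/\beta^{-9/2})=O(\beta^{1/2})$. The Gaussian mass of the interval $(m(\beta)-D/\beta,\,m(\beta)]$ is asymptotic to $D\beta^{1/2}/\sqrt{4\pi\alpha}$. For a large enough constant $D$, the $P_\beta$-probability of this interval is thus at least $\beta^{1/2}$ for all small $\beta$. Taking $\beta=\hat\beta$ in Eq. (3) gives
$$\log N(L)\ge F(L)-D+\tfrac12\log\hat\beta.$$
This proves Eq. (6), and with it part (a).

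### 4.2 The fluctuations

We now let $B$ vary. Put $\beta_L=\sqrt{\alpha/L}$. Almost surely $\hat\beta/\beta_L\to1$, so for large $L$ we have $\Phi''\ge\alpha\beta_L^{-3}$ between $\hat\beta$ and $\beta_L$. By convexity,

$$0\le\beta_LL+\Phi(\beta_L)-F(L)\le\frac{\beta_L^3}{\alpha}\big(m(\beta_L)-L\big)^2 .$$

Campbell's formula and Eq. (4) give $E\,m(\beta_L)=L+O(1)$ and $\operatorname{Var}m(\beta_L)=O(\beta_L^{-3})$. The right side is therefore bounded in probability. Likewise,

$$E\,\Phi(\beta_L)=\frac{\alpha}{\beta_L}+O(1),\qquad\operatorname{Var}\Phi(\beta_L)=\frac{\theta\zeta(3)}{4\beta_L}+O(1)=\frac{\sqrt3\,\zeta(3)}{2\pi}\sqrt{\theta L}+O(1).$$

Together with Eq. (6), these estimates give

$$\log K_n=2\sqrt{\alpha L}+\big(\Phi(\beta_L)-E\,\Phi(\beta_L)\big)+O_P(\log L).$$

Every cumulant of the Poisson sum $\Phi(\beta_L)$ is $O(1/\beta_L)$. After standardization, the cumulants of order three and higher tend to zero. This proves part (b).

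### 4.3 The mean

Let $G_n$ be the maximum of $n$ independent standard exponentials, independent of $B$. Then $1-(1-q)^n=P(G_n>-\log q)$. Let $W=-\sum_i\log(1-b_i)$, and let
$$\nu(dy)=\theta(1-e^{-y})^{c_0-1}\,dy$$
be the image of $\rho$ under $y=-\log b$. We apply the multivariate Mecke equation [13, Ch. 4] to the sets $S$ of each size $k$, and obtain

$$EK_n=\sum_{k\ge0}\frac1{k!}\int P(y_1+\dots+y_k+W<G_n)\,\nu^{\otimes k}(dy)=E\,e^{*\nu}\big([0,G_n-W)\big),$$

where $e^{*\nu}=\sum_k\nu^{*k}/k!$ is the convolution exponential.

Write $\nu=\theta\,dy+\nu_1$. The signed measure $\nu_1$ is finite, with total mass

$$\theta\int_0^1\frac{(1-b)^{c_0-1}-1}{b}\,db=\theta(\psi(1)-\psi(c_0)).$$

The convolution exponential of $\theta\,dy$ has distribution function

$$g(t)=\sum_{k\ge0}\frac{(\theta t)^k}{(k!)^2}=I_0(2\sqrt{\theta t})\quad(t\ge0),$$

where $I_0$ is the modified Bessel function. We set $g(t)=0$ for $t<0$. Then

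$$EK_n=\int E\,g(G_n-W-y)\;e^{*\nu_1}(dy).$$

Since $0\le(\log g)'(t)\le\sqrt{\theta/t}$, the ratio $g(L+u)/g(L)$ tends to one locally uniformly in $u$. For large $L$ it is at most $e^{u_+/2}$. The variables $G_n-L$ are tight and satisfy $P(G_n-L>u)\le e^{-u}$, so the ratios $g(G_n-W-y)/g(L)$ are uniformly integrable, with expectations bounded uniformly in $y\ge0$. It follows that

$$\frac{EK_n}{g(L)}\longrightarrow e^{\theta(\psi(1)-\psi(c_0))}.$$

Part (c) now follows from $I_0(z)\sim e^z/\sqrt{2\pi z}$. ∎

Several ingredients of this proof are classical. Comparing the number of occupied cells with the number of cells of probability at least $1/n$ goes back to Karlin [12]; see also [7]. For the regular sequence $x_i=i/\theta$, the function $N$ counts partitions into distinct parts, whose growth was found by Hardy and Ramanujan [9]. In physics, $N$ counts the levels of a Fermi gas [3], and Leboeuf, Monastra and Relaño [14] have studied its fluctuations by saddle-point approximations, including their relation to Poisson statistics. We have not found Theorem 1, or the connection between these subjects and the buffet, in earlier work.

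## 5 The hierarchical beta process

In the buffet, the numbers $-\log b_i$ are spread evenly along the line, so the sum of a typical subset is far larger than its largest term. A topic spreads them evenly on a logarithmic scale, where the sum and the largest term are comparable. This is why most combinations become reachable.

### 5.1 One step down the tree

We need two facts about the beta distribution, which are proved in the Appendix.

**Lemma 1.** *Let $0<c_-\le c\le c_+<\infty$, $p\in(0,1)$ and $a\sim\mathrm{Beta}(cp,c(1-p))$. There is a constant $C_0$, depending only on $c_\pm$, such that for all $t,z\ge1$,*

$$\big|P(a<e^{-t})-e^{-cpt}\big|\le C_0\,p\,e^{-cpt}, \tag{7}$$

$$E\min(1,za)\le C_0\,p\,(1+\log z). \tag{8}$$

### 5.2 A single topic

Consider a chain of $d\ge1$ topics with $n$ documents attached to the last one:

$$A_0=B,\qquad A_r\sim\mathrm{BP}(c_r,A_{r-1})\quad(1\le r\le d),\qquad X_1,\dots,X_n\sim\mathrm{BeP}(A_d).$$

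Here $\mathrm{BeP}$ is the Bernoulli process of [16]. Write $K_n$ and $M_n$ for the numbers of clusters and features, and define

$$\mathcal D(\kappa)=\frac{e^{\kappa\psi(1)}}{\Gamma(1+\kappa)}.$$

**Theorem 2.** *Fix $d\ge1$ and $\gamma,c_0,\dots,c_d>0$. Let $\kappa=\theta$ if $d=1$, and $\kappa=0$ if $d\ge2$. Let $\Pi=\{z_i\}$ be a Poisson process on $(0,1]$ with intensity $\kappa\,dz/z$, and let the $\eta_i$ be independent fair bits. As $n\to\infty$,*

$$\frac{K_n}{2^{M_n}}\longrightarrow P\Big(\sum_i\eta_iz_i\le1\;\Big|\;\Pi\Big)\quad\text{in distribution},$$

*and*

$$P(K_n=2^{M_n})\to\mathcal D(\kappa),\qquad E\big(K_n/2^{M_n}\big)\to\mathcal D(\kappa/2).$$

*In particular, $P(K_n=2^{M_n})\to1$ when $d\ge2$.*

The limit of $K_n/2^{M_n}$ is almost surely positive, because $\sum_iz_i<\infty$. It does not depend on the topic concentrations.

We use one published fact [1, Ch. 4]. For $\kappa>0$, the sum $\sum_iz_i$ has the generalized Dickman law. This law is absolutely continuous, and its density on $(0,1]$ is $e^{\kappa\psi(1)}z^{\kappa-1}/\Gamma(\kappa)$. Thus $P(\sum_iz_i\le1)=\mathcal D(\kappa)$. Subset sums of a discrete analog of $\Pi$ also arise in the study of random permutations [15].

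By the marking theorem, the weights of $A_r$ form a Poisson process. Its intensity $\rho_r$ satisfies $\int p\,\rho_r(dp)=\gamma$. Let $\Lambda_r(t)=\rho_r([e^{-t},1))$, which is finite and vanishes for $t\le0$.

**Lemma 2.** *For every $u>1$, $\;\Lambda_d(ut)-\Lambda_d(t)\to\kappa\log u$ as $t\to\infty$. The increments $\Lambda_d(t+h)-\Lambda_d(t)$, for fixed $h>0$, are bounded in $t$ and tend to zero.*

*Proof.* The second claim follows from the first, because $[t,t+h]\subset[t,ut]$ for large $t$ and we may let $u\downarrow1$.

For the first, integrate Eq. (7) against $\rho_{r-1}$. The error term tends to zero by dominated convergence. With $\xi$ a standard exponential, we get

$$\Lambda_r(t)=\int(1-e^{-c_rpt})\,\rho_{r-1}(dp)+o(1)=E\,\Lambda_{r-1}\big(\log(c_rt/\xi)\big)+o(1).$$

Since $\Lambda_0(t)=\theta t+\text{const}+o(1)$, this gives $\Lambda_1(t)=\theta\log t+\text{const}+o(1)$. For $r\ge2$, it expresses $\Lambda_r(ut)-\Lambda_r(t)$, up to $o(1)$, as the expected increment of $\Lambda_{r-1}$ over an interval of length $\log u$ that moves to infinity. By induction and bounded convergence, this tends to zero. ∎

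*Proof of Theorem 2.* Let $a_i$ be the weights of $A_d$. Put $y_i=-\log a_i$, $L=\log n$ and $I=\{i:y_i\le L\}$.

*The observed features.* The expected size of the symmetric difference between $I$ and the set of observed features is at most

$$\int_0^L\exp(-e^{L-y})\,d\Lambda_d(y)+\int_L^\infty e^{L-y}\,d\Lambda_d(y).$$

Split both integrals into unit intervals measured from $L$. By Lemma 2 and dominated convergence, both tend to zero. So with probability tending to one the observed features are exactly those in $I$.

*The observed sets.* Given $A_d$, a document equals $S$ with probability between $Qe^{-y(S)}$ and $e^{-y(S)}$, where $Q=\prod_i(1-a_i)>0$. Fix $\varepsilon>0$.

There are at most $n/Q$ sets with $y(S)\le(1-\varepsilon)L$, and each is missed with probability at most $\exp(-Qn^\varepsilon)$. A set with $y(S)>(1+\varepsilon)L$ is observed with probability at most $n^{-\varepsilon}$. By Lemma 2, $E|I|=O(\log L)$, so $2^{|I|}n^{-\varepsilon}\to0$ in probability. Thus, with probability tending to one, all subsets of $I$ of the first kind are observed and none of the second kind is.

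Let $R_n(z)$ be the fraction of subsets $S\subset I$ with $y(S)\le zL$. With probability tending to one,

$$R_n(1-\varepsilon)\le K_n/2^{M_n}\le R_n(1+\varepsilon), \tag{9}$$

and

$$y(I)\le(1-\varepsilon)L\ \Longrightarrow\ K_n=2^{M_n}\ \Longrightarrow\ y(I)\le(1+\varepsilon)L. \tag{10}$$

*The limit.* By Lemma 2, the Poisson process $\{y_i/L\}$ converges in distribution to $\Pi$ on every interval $[\delta,1]$. The increments $\Lambda_d(2t)-\Lambda_d(t)$ are bounded, so a dyadic decomposition gives

$$E\sum_{y_i\le\delta L}\frac{y_i}{L}=O\Big(\delta+\frac1L\Big).$$

Hence the decreasing sequence of the $y_i/L$, $i\in I$, padded with zeros, converges in distribution in $\ell^1$ to that of $\Pi$.

Choose a coupling in which this convergence is almost sure, and let $R(z)=P(\sum_i\eta_iz_i\le z\mid\Pi)$. For all large $n$ we have $R_n(1-\varepsilon)\ge R(1-2\varepsilon)$ and $R_n(1+\varepsilon)\le R(1+2\varepsilon)$. By thinning, $\sum_i\eta_iz_i$ has the Dickman law with parameter $\kappa/2$, or is zero if $\kappa=0$. It has no atom at $1$, so $R$ is almost surely continuous at $1$.

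Letting $\varepsilon\to0$ in Eq. (9) gives the limit law, whose mean is $\mathcal D(\kappa/2)$. Since $y(I)/L$ converges in distribution to $\sum_iz_i$, Eq. (10) gives the limit of $P(K_n=2^{M_n})$. ∎

### 5.3 Arbitrary hierarchies

We now allow any finite tree. It turns out that each subtree of the root matters only through one number.

**Definition.** The *reach* of a non-root vertex is defined from the leaves upward:

$$\lambda_v=1\ \text{ for a document},\qquad\lambda_v=1+\log\sum_{w\text{ child of }v}\lambda_w\ \text{ for a topic}.$$

Number the children of the root so that $\lambda_1\ge\dots\ge\lambda_J$, and put

$$\tau=\sum_{j=1}^J\lambda_j,\qquad H=\max_{1\le j\le J}\Big\{\pi\sqrt{\frac{\theta\log j}{3}}+(\theta\log2)\log\lambda_j\Big\}.$$

Note that $\tau\to\infty$ if and only if $H\to\infty$.

**Theorem 3.** *Fix $c_0,\gamma>0$ and $0<c_-\le c_+<\infty$. Along any sequence of finite hierarchies with all topic concentrations in $[c_-,c_+]$ and $\tau\to\infty$,*

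$$\frac{\log K}{H}\to1\qquad\text{and}\qquad\frac{M}{\theta\log\tau}\to1\qquad\text{in probability.}$$

No bound on depth or balance is assumed. The iterated logarithms in the statement about $M$ parallel those known for hierarchical Dirichlet processes [5]. The main content is the statement about $K$.

For a non-root vertex $v$ whose parent has weights $p_i$, let $h_v(S)$ be the conditional probability that some document in the subtree of $v$ contains $S$. From Sec. 2,

$$h_v(S)\ge\prod_{i\in S}p_i. \tag{11}$$

The next lemma says that a subtree multiplies each weight by roughly its reach, simultaneously for all the features of $S$.

**Lemma 3.** *There are constants $C\ge1$ and $k_0\ge2$, depending only on $c_\pm$, such that for every non-root $v$, every $S$ and every $k\ge\max(k_0,|S|)$,*

$$\Big(1-\frac1k\Big)\prod_{i\in S}\min\Big(1,\frac{\lambda_vp_i}{k^3}\Big)\ \le\ h_v(S)\ \le\ \prod_{i\in S}\min(1,C\lambda_vp_i).$$

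*Proof.* We argue by induction on the height of $v$. Both bounds are clear for documents. For a topic, let $a_i$ be its weights and put $\tau_v=\sum_w\lambda_w=e^{\lambda_v-1}$.

*Upper bound.* Features are independent, so it suffices to treat $S=\{i\}$. Choose $C\ge1$ with $C_0(1+\log C)\le C$. The union bound, the induction hypothesis and Eq. (8) give

$$h_v(\{i\})\le E\min(1,C\tau_va_i)\le C_0p_i(1+\log C+\log\tau_v)\le C\lambda_vp_i.$$

*Lower bound.* We prove it for all admissible $k$ at once. If $\lambda_v\le k^3$, it follows from Eq. (11). Otherwise put $t=\lambda_v/(4k)\ge k^2/4$ and $u_i=\lambda_vp_i/k^3$. For $k_0$ large, Eq. (7) and the concavity of $u\mapsto1-e^{-u}$ give

$$P(a_i\ge e^{-t})\ge1-e^{-c_-p_it/2}=1-e^{-c_-k^2u_i/8}\ge\Big(1-\frac1{2k^2}\Big)\min(1,u_i).$$

So the event that $a_i\ge e^{-t}$ for all $i\in S$ has probability at least $(1-\frac1{2k})\prod_{i\in S}\min(1,u_i)$. It suffices to show that, given weights in this event, some document contains $S$ with probability at least $1-\frac1{2k}$. There are two cases.

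If some child $w$ has $\lambda_w\ge\sqrt{\tau_v}$, then for $k_0$ large and all $i\in S$,
$$\lambda_wa_i\ge e^{\lambda_v/4-1/2}\ge(2k)^3.$$
The induction hypothesis for $w$, applied with $2k$ in place of $k$, gives the claim.

Otherwise $v$ has more than $\sqrt{\tau_v}$ children. By Eq. (11), their subtrees independently contain $S$ with probability at least $e^{-kt}=e^{-\lambda_v/4}$ each. For $k_0$ large, they all fail with probability at most $\exp(-e^{\lambda_v/4-1/2})\le\frac1{2k}$. ∎

Doubling $k$ at each level keeps the errors from accumulating, which is why the depth plays no role.

*Proof of Theorem 3.*

**The number of features.** By the marking theorem, $M$ is Poisson with mean $\int h(b)\,\rho(db)$, where $h(b)$ is the probability that a feature of root weight $b$ is observed. Lemma 3 gives $h(b)\le\min(1,C\tau b)$, so $EM\le\theta\log\tau+O(1)$.

Now fix $k\ge k_0$ and let $b\ge k^4/\tau$. Either some $\lambda_jb\ge k^3$, or the probabilities of observing the feature in the $J$ independent subtrees add up to at least $k-1$. In both cases $h(b)\ge1-1/k$. Letting $\tau\to\infty$ and then $k\to\infty$ gives $EM\sim\theta\log\tau$, and the claim about $M$ follows.

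For the claim about $K$, put $y_i=-\log b_i$. The counting function $U(t)$ of these points is almost surely asymptotic to $\theta t$. The law of $B$ does not depend on the tree, so it suffices to prove the claim conditionally on any $B$ with this property. Constants may now depend on $B$. For $s\ge0$ write $x_i^{s}=(y_i-s)_+$, and let $\Phi_s$ be the corresponding function from Sec. 3.

**Upper bound for $K$.** Summing the identity $\log(1+e^{-z})=\int_z^\infty du/(1+e^u)$ over the points gives

$$\Phi_s(\beta)=\int_0^\infty\frac{U(s+u/\beta)}{1+e^u}\,du.$$

For every $\varepsilon>0$ we have $U(t)\le(\theta+\varepsilon)t+C_\varepsilon$, and so

$$\Phi_s(\beta)\le\theta s\log2+\frac\alpha\beta+\varepsilon\Big(s+\frac1\beta\Big)+C_\varepsilon. \tag{12}$$

Group the children of the root according to the value of $r=\lfloor\log_2\lambda_j\rfloor$. There are $O(H)$ nonempty groups. Let $j_r$ be the largest index in group $r$, and put $s_r=\log(2C\lambda_{j_r})$. The group has at most $j_r$ members, and by Lemma 3 each has $h_j(S)\le e^{-x^{s_r}(S)}$. A set that equals a document is in particular contained in one. Eq. (2) therefore gives

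$$E(K\mid B)\le\sum_r\sum_S\min\big(1,j_re^{-x^{s_r}(S)}\big)\le\sum_r\exp\big\{\beta_r\log j_r+\Phi_{s_r}(\beta_r)\big\}$$

for any $\beta_r\in(0,1]$. Take $\beta_r=\min(1,\sqrt{\alpha/\log j_r})$, with $\beta_r=1$ if $j_r=1$. Then
$$\beta_r\log j_r+\alpha/\beta_r\le2\sqrt{\alpha\log j_r}+\alpha,\qquad s_r+1/\beta_r=O(H).$$
By Eq. (12), every exponent is at most $H+O(\varepsilon H)+O_\varepsilon(1)$. Hence $E(K\mid B)\le e^{(1+o(1))H}$, and Markov's inequality gives the upper bound.

**Lower bound for $K$.** Let $j$ attain the maximum in $H$, and put

$$k=\lceil H^3\rceil,\qquad s=\big(\log(\lambda_j/k^3)\big)_+,\qquad\ell=\big(\log(j/k)\big)_+ .$$

Then

$$\theta s\log2+\pi\sqrt{\theta\ell/3}=H-O(\log H). \tag{13}$$

Fix $\delta\in(0,1)$. Delete finitely many features so that the remaining set $V$ satisfies $\sum_{i\in V}b_i\le\delta$. Define

$$\mathcal G=\{S\subset V:x^s(S)\le\ell\}.$$

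We show that most members of $\mathcal G$ yield clusters, and then count them.

Every $S\in\mathcal G$ has at most $U(s+\ell)=O(H^2)$ elements, so $|S|\le k$ for large $H$. For each of the first $j$ children $w$ of the root,
$$h_w(S)\ge(1-1/k)\,e^{-x^s(S)}.$$
This follows from Lemma 3 if $s>0$, and from Eq. (11) if $s=0$. If $\ell=0$, each of these probabilities is at least $1-1/k$. If $\ell>0$, they add up to at least $k-1$. In either case, some document contains $S$ with probability at least $1-1/k$.

Order the documents in advance, and consider the first one that contains $S$. Which document this is depends only on the features in $S$. Given $B$, these are independent of the other features. So the chosen document contains another feature of $V$ with probability at most $\delta$. Thus each $S\in\mathcal G$ is the intersection of $V$ with some document, with probability at least $1-\delta-1/k$. Distinct intersections come from distinct documents. Applying Markov's inequality to the number of exceptions gives

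$$P\big(K\ge|\mathcal G|/2\;\big|\;B\big)\ge1-2(\delta+1/k). \tag{14}$$

To count $\mathcal G$, renumber $V$ as $1,2,\dots$ in increasing order of $y_i$, and put $\Delta=(1+\delta)/\theta$. There is a constant $C_1\ge0$ such that $y_i\le\Delta i+C_1$ for all $i$. With $i_0=\lfloor(s-C_1)_+/\Delta\rfloor$, we have

$$x^s_i=0\quad(i\le i_0),\qquad x^s_{i_0+r}\le\Delta r+C_1\quad(r\ge1).$$

Let $m=\lfloor(1-\delta)\ell/\Delta\rfloor$. A partition of $m$ into distinct parts $r$ has at most $\sqrt{2m}$ parts. The corresponding features $i_0+r$ therefore have $x^s$-sum at most $\Delta m+C_1\sqrt{2m}$. This is at most $\ell$ once $\ell$ exceeds a constant; for smaller $\ell$ we take $m=0$. We may adjoin any subset of $\{1,\dots,i_0\}$ at no cost. Hence

$$|\mathcal G|\ge2^{i_0}\,p_{\ne}(m),$$

where $p_{\ne}(m)$ counts the partitions of $m$ into distinct parts. By [9], $\log p_{\ne}(m)\sim\pi\sqrt{m/3}$. Together with Eq. (13), this gives $\log|\mathcal G|\ge(1-O(\delta)-o(1))H$. We conclude from Eq. (14) by letting $H\to\infty$ and then $\delta\to0$. ∎

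## 6 Application to document collections

Theorem 3 measures the share of its capacity that a hierarchy uses. Since $J\le\tau$,

$$(\theta\log2)\log\lambda_1\le H\le(\theta\log2)\log\lambda_1+\pi\sqrt{\theta\log\tau/3}.$$

Under the assumptions of that theorem we therefore have

$$\frac{\log_2K}{M}-\frac{\log\lambda_1}{\log\tau}\longrightarrow0\quad\text{in probability.}$$

So $\log_2K\sim M$ exactly when one subtree of the root accounts for the total reach on the logarithmic scale.

Consider the document model of [16], with $J$ topics of $n$ documents each. Every topic has reach $1+\log n$. As $\max(J,n)\to\infty$, in probability,

$$M\sim\theta\log J+\theta\log(1+\log n),\qquad\log K\sim\pi\sqrt{\frac{\theta\log J}3}+(\theta\log2)\log(1+\log n).$$

When $n\to\infty$ this gives three regimes.

- If $\log J\ll\log\log n$, then $\log_2K\sim M$.
- If $\log\log n\ll\log J\ll(\log\log n)^2$, the number of topics determines $M$ to leading order, while the size of each topic determines $\log K$.
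- If $\log J\gg(\log\log n)^2$, the collection behaves to leading order like a buffet with one customer per topic.

These are limits with $\theta$ fixed, and they can be approached slowly. Since $K\le n$, the leading term in Theorem 1 can be accurate only when $\log n$ is at least of order $\theta$. The results are thus relevant to models with a few latent features per object. They do not describe the newsgroup experiment of [16], where $\theta=10500$.

## 7 Conclusions

We have counted the clusters that a beta process induces when objects with equal feature sets are grouped together. In the Indian buffet process their number is governed by a random version of the partition problem, and it is a vanishing fraction of $2^M$. Within a single topic it is governed by the Dickman law and is comparable to $2^M$. On a general tree with concentrations in a fixed compact range, the two mechanisms combine through the reaches of the subtrees of the root.

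For general trees we have obtained only the leading order of $\log K$. Its fluctuations there, and its behavior when $\theta$ grows with the sample, remain open.

## 8 Appendix

### 8.1 Proof of Lemma 1

All implied constants depend only on $c_\pm$. Put $x=e^{-t}\le1/e$. On $[0,x]$ we have $(1-u)^{c(1-p)-1}=1+O(u)$. Therefore

$$P(a<x)=\frac{\Gamma(c)}{\Gamma(cp)\Gamma(c-cp)}\int_0^xu^{cp-1}(1+O(u))\,du=\frac{\Gamma(c)}{\Gamma(1+cp)\Gamma(c-cp)}\;x^{cp}\,(1+O(p)).$$

Because $1/\Gamma$ is entire, the last ratio of gamma functions is smooth on $(c,p)\in[c_-,c_+]\times[0,1]$. It equals one at $p=0$, so it is $1+O(p)$. This proves Eq. (7).

For Eq. (8), let $r=\lceil z\rceil$. Then $\min(1,za)\le2(1-(1-a)^r)$, and the moments of the beta distribution give

$$1-E(1-a)^r=1-\prod_{i=0}^{r-1}\Big(1-\frac{cp}{c+i}\Big)\le p\sum_{i=0}^{r-1}\frac c{c+i}\le p\,\big(1+c(1+\log z)\big).\qquad∎$$
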